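# How Much Do Unpaired Responses Help? Minimax Rates for Latent Space Distribution Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chong and Feng (2026) study conditional generation from $n$ pairs and $N$ unpaired responses, when the response has an $m$-dimensional code and the decoder, encoder and latent generator are Hölder smooth. Their bound on the joint 1-Wasserstein error requires $n\asymp N$ and is never faster than $n^{-1/(p+m)}$, where $p$ is the dimension of the predictor. We modify their procedure so that pre-training returns a list of autoencoders, among which the pairs then choose. The resulting bound holds for every $N$ and is polynomially faster throughout their model. Over a wide range of parameters it is the minimax rate up to constants, jointly in $n$ and $N$. For invertible latent generators we determine the minimax rate up to a logarithm, whatever the relative smoothness of the three maps. This rate shows that unpaired responses pay for the support and for the Jacobian of the latent coordinates, while the coordinates themselves must be learned from pairs.

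## 1 Introduction

In many conditional generation problems, responses $Y$ are plentiful and pairs $(X,Y)$ are scarce. A common strategy is to fit an autoencoder to all available responses and to use the pairs only for a generator of latent codes. One would like to know how much accuracy the extra responses can buy, and at what point they stop helping.

Chong and Feng (2026) formalized this strategy as Latent Space Distribution Matching (LSDM). Let $p$, $d$ and $m$ be the dimensions of the predictor, the noise and the code. Let $\beta_d,\beta_e,\beta_h$ be the smoothness of the decoder, the encoder and the latent generator. Their main result (Theorem 5.2 and Corollary 2) bounds the joint 1-Wasserstein error, for $n\asymp N$ and any $s>m$, by a multiple of
$$
n^{-1/(2+\gamma)}\log^2 n,\qquad \gamma=\max\Big\{\frac m{\beta_d},\ \frac{s}{\beta_e(\beta_d\wedge1)},\ \frac{p+d}{\beta_h},\ p+m-2\Big\}. \tag{1}
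$$
Because $n\asymp N$, this bound cannot show a gain in rate from unpaired data. It also comes without a lower bound. This paper addresses both points.

### 1.1 Related Work

For unconditional generation, Niles-Weed and Berthet (2022) found minimax Wasserstein rates for smooth densities, and Tang and Yang (2023) treated densities on unknown manifolds. Chae (2022) used as critics the optimal potentials between candidate generators, in the spirit of Yatracos (1985). With these critics, Stéphanovitch, Aamari and Levrard (2024) reached $n^{-b/(2b+k-2)}\vee n^{-1/2}$, up to logarithms, for one $b$-smooth generator of $k$ variables. Our second step builds on that construction.

For supervised conditional generation, Tang and Yang (2025) give minimax rates on manifolds, and Park, Moon and Kim (2026) give them for Hölder conditional laws under arbitrary designs. Their models differ from ours, they use conditional losses, and they have no unpaired sample.

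In the semi-supervised setting, Liu, Jiao and Huang (2026) bound the Kullback–Leibler risk of a two-stage method whose representation is fixed in advance. Kim, Kim and Park (2026) combine coupled and marginal data through optimal transport. The idea that unlabeled data shrink the set of hypotheses among which labels must choose was developed for classification by Balcan and Blum (2010). We know of no earlier matching bounds in $(n,N)$ for conditional generation with an unknown autoencoder.

### 1.2 Contributions

Write $M=n+N$ and $\beta=\beta_d\vee\beta_e$.

(1) We improve the exponent in (1) for all dimensions and smoothness indices. We also remove the condition $n\asymp N$, the logarithms, and all regularity assumptions on fitted networks (Theorem 3.2).

(2) If $d\le m\le p+d$, $p+d\ge3$ and $1\le\beta_h\le\beta(p+d)/m$, the minimax risk is, up to constants,
$$
n^{-\frac{\beta_h}{2\beta_h+p+d-2}}+M^{-\frac{\beta_d}{m}}\qquad\text{(Corollary 1)}.
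$$

(3) If the latent generator is invertible in the noise and $m\ge3$, no upper limit on $\beta_h$ is needed. The minimax risk is then, up to a logarithmic factor,
$$
n^{-\frac{\beta_h}{2\beta_h+p+m-2}}+n^{-\frac{\beta+1}{2\beta+m}}+M^{-\frac{\beta}{2\beta+m-2}}+M^{-\frac{\beta_d}{m}}\qquad\text{(Theorem 3.4)}.
$$

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the supplementary material.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mu f=\int f\,d\mu$, and $W_1(\mu,\nu)=\sup_{\mathrm{Lip}(f)\le1}(\mu-\nu)f$. For $b=s+r$ with $s\in\mathbb N_0$ and $r\in(0,1]$, the norm $\|f\|_{\mathcal H^b}$ is the sum of the sup norms of the derivatives of order at most $s$ and the $r$-Hölder constants of those of order $s$. The class $\mathcal H^b_{a,a'}$ consists of the maps $[0,1]^a\to[0,1]^{a'}$ of norm at most $C$.

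Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the dimensions, the smoothness indices and $C$. A set has *dimension at most $s$* if, for every $j\ge0$, it meets $O(2^{js})$ dyadic cubes of side $2^{-j}$.

## 2 Semi-supervised Generative Learning

Let $P$ be the law of $(X,Y)\in[0,1]^p\times[0,1]^q$, where $q>m$ and $p,d,m\ge1$. We observe $n\ge3$ pairs from $P$ and $N\ge0$ responses from $P_Y$, all independent. The noise $\eta$ is uniform on $[0,1]^d$ and independent of $X$.

For a generator $G$, let $P_G$ be the law of $(X,G(X,\eta))$. Let $Q_G$ be the same law when $X$ is drawn from a distribution $Q$ instead of $P_X$. As in (1), the loss is $W_1(P_G,P)$. Put
$$
\mathcal D=\mathcal H^{\beta_d}_{m,q},\qquad \mathcal E=\mathcal H^{\beta_e}_{q,m},\qquad \mathcal H=\mathcal H^{\beta_h}_{p+d,m}.
$$

Responses alone cannot identify the coordinates in which the latent generator is smooth. We therefore keep one representative of each coordinate system that reconstructs them.

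**Framework 1 (List LSDM).** Fix $\epsilon\in(0,1)$. Split the pairs evenly into three batches, and share the unpaired responses evenly between the first two. Batch 2 is used only in Theorem 3.4.

1. *Representation learning on batch 1.* With $i$ ranging over this batch, let
$$
\mathcal V=\{(D,E)\in\mathcal D\times\mathcal E:\ D(E(Y_i))=Y_i\ \text{for all } i\}.
$$
Measure the distance between $(D,E)$ and $(D',E')$ by $\max_i\|E(Y_i)-E'(Y_i)\|$ if $\beta_e>\beta_d$, and by $\|D-D'\|_\infty$ otherwise. Take maximal $\epsilon$-separated subsets $\mathcal V_\epsilon$ of $\mathcal V$ and $\mathcal H_\epsilon$ of $(\mathcal H,\|\cdot\|_\infty)$. Form the list
$$
\mathcal G=\{D\circ H:\ (D,E)\in\mathcal V_\epsilon,\ H\in\mathcal H_\epsilon\}.
$$

2. *Distribution matching on batch 3.* Let $Q$ and $\widehat P$ be the empirical laws of $X$ and $(X,Y)$ in this batch. For each $G,G'\in\mathcal G$, choose a 1-Lipschitz function attaining $W_1(Q_G,Q_{G'})$. Let $\mathcal C$ be the set of these critics, and return
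$$
\widehat G\in\arg\min_{G\in\mathcal G}\ \max_{f\in\mathcal C}|(Q_G-\widehat P)f|.
$$

The function classes are compact in the sup norm, and all choices are understood to be measurable. The output $\widehat G=\widehat D\circ\widehat H$ generates in a single pass. Replacing its two factors by ReLU networks that approximate them uniformly within $\epsilon$ changes the loss by $O(\epsilon)$.

## 3 Theoretical Analysis

**Assumption 3.1 (Realizability).** We have $\beta_d,\beta_e\ge1$ and $\beta_h>0$. There is $(D^*,E^*,H^*)\in\mathcal D\times\mathcal E\times\mathcal H$ such that $Z=E^*(Y)$ satisfies
$$
Y=D^*(Z)\ \text{ a.s.},\qquad (X,Z)\overset{d}{=}(X,H^*(X,\eta)).
$$

The law of $X$ is arbitrary and unknown, and no density is assumed to exist. Assumption 3.1 consists of Assumptions 5.1 and 5.2 of Chong and Feng, with $m$ their intrinsic dimension, and the requirements of their Assumption 5.3 for the single pair $(D^*,E^*)$.

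They impose those requirements, namely Lipschitz bounds and a smooth latent generator, on every network pair with small reconstruction error. That is much stronger and needs extra constraints on the networks. Indeed, $(D(\cdot/t),tE)$ reconstructs exactly as $(D,E)$ does, while its decoder has Lipschitz constant $\mathrm{Lip}(D)/t$.

Define the minimax risk
$$
\mathcal R(n,N)=\inf_{\widehat G}\sup_P\ \mathbb E\,W_1(P_{\widehat G},P),
$$
where $P$ ranges over the laws satisfying Assumption 3.1.

### 3.1 Reconstruction error analysis

**Theorem 3.1 (Size and Accuracy of the List).** Under Assumption 3.1:

(a) $\log|\mathcal V_\epsilon|\lesssim\epsilon^{-m/\beta}$ almost surely.

(b) $\displaystyle\mathbb E\min_{(D,E)\in\mathcal V_\epsilon}\|D-D^*\|_{L^1(P_Z)}\lesssim\epsilon+M^{-\beta_d/m}+M^{-1}\log M$.

(c) $\displaystyle\mathbb E\sup_{(D,E)\in\mathcal V}\int\|y-D(E(y))\|\,P_Y(dy)\lesssim M^{-(\beta_d\wedge\beta_e)/m}+M^{-1}\log M$.

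The size of the list is governed by the *smoother* of the two maps, whereas (1) is governed by the rougher. For Lipschitz autoencoders, part (c) raises the reconstruction exponent of Chong and Feng from almost $1/(m+2)$ to $1/m$.

### 3.2 Distribution matching error analysis

**Theorem 3.2 (Rate of List LSDM).** Suppose Assumption 3.1 holds, and put
$$
k=3\vee\frac{p+(d\wedge m)}{\beta_h\wedge1},\qquad \gamma_*=\Big(1-\frac2k\Big)\max\Big\{\frac{p+d}{\beta_h},\frac m\beta\Big\}.
$$
For all $n\ge3$ and $N\ge0$, Framework 1 with $\epsilon=n^{-1/(2+\gamma_*)}$ satisfies
$$
\mathbb E\,W_1(P_{\widehat G},P)\lesssim n^{-1/(2+\gamma_*)}+M^{-\beta_d/m}.
$$

We always have $\gamma_*<\gamma$ and $m/\beta_d<2+\gamma$. Both terms are therefore polynomially smaller than (1), even when $N=0$. The barrier $n^{-1/(p+m)}$ also disappears.

**Remark (Comparison with a single generator).** Let $k=p+d>m$. Treating $D^*\circ H^*$ as one map of smoothness $b=\beta_d\wedge\beta_h$ leads to the exponent $b/(2b+k-2)$ of Section 1.1. Theorem 3.2 has a strictly larger exponent whenever $\beta_h>\beta_d$.

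### 3.3 Benefits of unpaired data

In the lower bounds, $C$ is assumed to exceed a constant that depends only on the dimensions and the smoothness indices.

**Theorem 3.3 (Lower Bound).** If $\beta_h\ge1$, $d\le m\le p+d$ and $p+d\ge3$, then
$$
\mathcal R(n,N)\gtrsim n^{-\frac{\beta_h}{2\beta_h+p+d-2}}+M^{-\frac{\beta_d}m}.
$$
If also $d\ge2$ and $m<p+d$, then $\mathcal R(n,N)\gtrsim n^{-\beta/(2\beta+m-2)}$. The two bounds in $n$ remain valid when $P_Y$ is known.

**Corollary 1 (Exact Minimax Rate).** If $d\le m\le p+d$, $p+d\ge3$ and $1\le\beta_h\le\beta(p+d)/m$, then for all $n\ge3$ and $N\ge0$,
$$
\mathcal R(n,N)\asymp n^{-\frac{\beta_h}{2\beta_h+p+d-2}}+(n+N)^{-\frac{\beta_d}m}.
$$

This follows from the two theorems, since here $k=p+d$ and $\gamma_*=(p+d-2)/\beta_h$.

For example, take $p=1$, $d=m=13$, $\beta_d=1$ and $\beta_e=\beta_h=6$. The bound (1) is $n^{-1/15}\log^2n$. The minimax rate is $n^{-1/13}$ when $N\lesssim n$. It improves to $n^{-1/4}$ at $N\asymp n^{13/4}$, and further responses do not help.

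In the range of Corollary 1, such a gain requires an encoder smoother than the decoder. Otherwise $m/\beta_d\le(p+d)/\beta_h\le2+\gamma_*$, so the first term always dominates.

When the latent generator is much smoother than the autoencoder, a second source of gain appears. We identify it under the following condition, which is typical of conditional normalizing flows.

**Assumption 3.2 (Invertibility).** We have $d=m\ge3$ and $\beta_h>1$. For every $x$, the map $H^*(x,\cdot)$ is a diffeomorphism of $[0,1]^m$ with $|\det\partial_\eta H^*|\ge1/C$.

Let $\mathcal R_{\rm inv}(n,N)$ be the minimax risk under Assumptions 3.1 and 3.2.

**Theorem 3.4 (Minimax Rate for Invertible Latent Generators).** Let
$$
\epsilon_{n,N}=\max\Big\{n^{-\frac{\beta_h}{2\beta_h+p+m-2}},\ n^{-\frac{\beta+1}{2\beta+m}},\ M^{-\frac{\beta}{2\beta+m-2}},\ M^{-\frac{\beta_d}{m}}\Big\}.
$$
For all $\beta_d,\beta_e\ge1$, $\beta_h>1$, $n\ge3$ and $N\ge0$,
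$$
\epsilon_{n,N}\lesssim\mathcal R_{\rm inv}(n,N)\lesssim\epsilon_{n,N}\log^{3/2}n .
$$

The four terms are the costs of the latent generator, the latent coordinates, the Jacobian of those coordinates, and the support. To see why the middle two separate, let $r(x,z)$ be the ratio of the conditional density of $Z$ to its marginal density. Then
$$
P_{Y|X=x}(dy)=r(x,E^*(y))\,P_Y(dy).
$$
The Jacobian, which loses one derivative, enters only through $P_Y$. It can therefore be learned without pairs.

**Corollary 2 (When Unpaired Responses Help).** Put
$$
s_{\rm pair}=\frac{\beta_h}{2\beta_h+p+m-2}\wedge\frac{\beta+1}{2\beta+m},\qquad s_{\rm resp}=\frac{\beta}{2\beta+m-2}\wedge\frac{\beta_d}m .
$$
If $M\asymp n^t$ with $t\ge1$, then $\mathcal R_{\rm inv}(n,N)=n^{-(s_{\rm pair}\wedge ts_{\rm resp})+o(1)}$. Thus unpaired responses improve the exponent if and only if $s_{\rm resp}<s_{\rm pair}$, and the improvement stops at $t=s_{\rm pair}/s_{\rm resp}$.

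For a Lipschitz autoencoder and large $\beta_h$, the exponent moves from $1/m$ to $2/(m+2)$. With a known autoencoder, the proof of Theorem 3.2 gives an exponent close to $1/2$. Hence no amount of pre-training on responses can substitute for knowing the representation.

## 4 Discussions

We have determined the value of unpaired responses up to constants in the range of Corollary 1, and up to a logarithm for invertible latent generators.

Some cases of the general model remain open. Suppose $2\le d\le m<p+d$ and $\beta_h>\beta(p+d)/m$. Without invertibility, the cost of the coordinates is bounded below by $n^{-\beta/(2\beta+m-2)}$ and above by $n^{-\beta/(2\beta+m-2m/(p+d))}$, and we have not closed this gap. We also make no optimality claim outside the hypotheses of Theorems 3.3 and 3.4.

Our estimators search exponentially long lists and use the smoothness indices. The results therefore describe what is statistically possible. They do not give the exact rate of the original LSDM estimator, and efficient adaptive versions remain to be found.

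---

# Supplementary Material

## A Proofs of Main Results

The lemmas used here are stated and proved in Section B. For a generator $G$, write
$$
\mathrm{err}(G)=\int W_1\big(\mathrm{Law}\,G(x,\eta),\,P_{Y|X=x}\big)\,P_X(dx).
$$
Coupling the responses at each $x$ shows that $W_1(P_G,P)\le\mathrm{err}(G)$.

### A.1 Proof of Theorem 3.1

Batch 1 contains $\asymp M$ responses. Put $Z_i=E^*(Y_i)$. Almost surely, $Y_i=D^*(Z_i)$ for all $i$, so $(D^*,E^*)\in\mathcal V$.

(a) If $\beta_e\le\beta_d$, apply Lemma B.1 to the decoders with $S=[0,1]^m$. Otherwise apply it to the encoders with $S=D^*([0,1]^m)$. This set contains the $Y_i$, and it has dimension at most $m$ because $D^*$ is Lipschitz.

(b) By maximality, some $(D,E)\in\mathcal V_\epsilon$ is within $\epsilon$ of $(D^*,E^*)$. This settles the case $\beta_e\le\beta_d$. In the other case, $D^*(Z_i)=Y_i=D(E(Y_i))$, so
$$
\|D(Z_i)-D^*(Z_i)\|=\|D(E^*(Y_i))-D(E(Y_i))\|\lesssim\epsilon\quad\text{for all }i.
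$$
Now apply Lemma B.2 with $b=\beta_d$ to the coordinates of $D-D^*$, scaled by a constant.

(c) For $(D,E)\in\mathcal V$, the map $D\circ E\circ D^*-D^*$ vanishes at every $Z_i$ and has bounded $\mathcal H^{\beta_d\wedge\beta_e}$ norm. Apply Lemma B.2 with $\epsilon=0$. ∎

We record a consequence. Let $(D_0,E_0)$ attain the minimum in (b), let $H_0\in\mathcal H_\epsilon$ be within $\epsilon$ of $H^*$, and put $G_0=D_0\circ H_0$. Using the same noise in $G_0$ and $D^*\circ H^*$ gives, for $\epsilon\ge n^{-1/2}$,
$$
\mathbb E\,\mathrm{err}(G_0)\lesssim\epsilon+\mathbb E\|D_0-D^*\|_{L^1(P_Z)}\lesssim\epsilon+M^{-\beta_d/m}. \tag{2}
$$

### A.2 Proof of Theorem 3.2

Put $\theta=\beta_h\wedge1$. The support of $P$ lies in a Lipschitz image of $[0,1]^{p+m}$, and also in a $\theta$-Hölder image of $[0,1]^{p+d}$. It therefore has dimension at most $k$. The members of $\mathcal G$ are uniformly $\theta$-Hölder in $x$, and $p\le\theta k$.

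By Theorem 3.1(a) and Lemma B.1,
$$
L:=1+\log|\mathcal G|\lesssim\epsilon^{-(p+d)/\beta_h}+\epsilon^{-m/\beta}. \tag{3}
$$
Hence $L^{1/2-1/k}\lesssim\epsilon^{-\gamma_*/2}$. Condition on batch 1, apply inequality (11) of Lemma B.4, and use (2):
$$
\mathbb E\,W_1(P_{\widehat G},P)\lesssim\epsilon+M^{-\beta_d/m}+\epsilon^{-\gamma_*/2}n^{-1/2}.
$$
The last term equals $\epsilon$. ∎

### A.3 Proof of Theorem 3.3

We apply Lemma B.5 to three families. Each uses a partition of a unit cube into cells of side $h$ with centers $w_i$. Here $1/h\ge4$ is an integer, and $h$ is a small enough multiple of the stated order for condition (i) of the lemma to hold.

Let $\phi\not\equiv0$ be smooth and radial, with values in $[0,1]$ and support in the ball of radius $1/4$. For a function $\psi$, write $\psi_i(w)=\psi((w-w_i)/h)$. Let $\bar y=(y_1,\dots,y_m)$, and let $c>0$ be a small constant.

We use two standard facts for $b\ge1$. First, if $\psi$ is smooth and supported in that ball, then $h^b\sum_i\omega_i\psi_i$ has $\mathcal H^b$ norm bounded uniformly in $h$ and $\omega_i\in\{0,1\}$. Second, the inverse of a diffeomorphism that is sufficiently close to the identity in $\mathcal H^b$ has bounded $\mathcal H^b$ norm.

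Families I and II adapt the usual support and density perturbations (Tang and Yang, 2023; Niles-Weed and Berthet, 2022). Family III localizes the rotations that Hyvärinen and Pajunen (1999) used to show non-identifiability.

**Family I: the support.** Let $X$ be uniform, and let $H$ return the first $m$ coordinates of $(\eta,x)$. Partition $[0,1]^m$ and set
$$
E(y)=\bar y,\qquad D_\omega(z)=\Big(z,\ ch^{\beta_d}\sum_i\omega_i\phi_i(z),\ 0,\dots,0\Big).
$$
Flipping $\omega_i$ changes the law only on an event of probability $h^m$. Both squared Hellinger distances are thus at most $2h^m$, and we take $h\asymp M^{-1/m}$.

The functions $f_i=\phi_i(\bar y)\,(y_{m+1}\wedge h)$ satisfy $P_\omega f_i=\omega_i\,ch^{\beta_d+m}\int\phi^2$. There are $h^{-m}$ cells, so the risk is $\gtrsim h^{\beta_d}\asymp M^{-\beta_d/m}$.

**Family II: the latent generator.** Here $k=p+d$. Let $X$ be uniform, $D(z)=(z,0)$ and $E(y)=\bar y$. Partition the cube $[0,1]^k$ of points $(x,u)$. Let $S_\omega$ add $ch^{\beta_h}\sum_i\omega_i(\partial_{x_1}\phi)_i$ to the coordinate $u_1$ and fix the other coordinates. For small $c$ this is a diffeomorphism of the cube.

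Write $S_\omega^{-1}(x,\eta)=(x,T_\omega(x,\eta))$ and take $H_\omega=(T_\omega,0)\in[0,1]^m$. With $\zeta=\partial_{u_1}\partial_{x_1}\phi$, the vector $(X,Y_1,\dots,Y_d)$ has density
$$
\det\nabla S_\omega=1+ch^{\beta_h-1}\sum_i\omega_i\zeta_i .
$$
Since $\zeta$ integrates to zero in $x_1$, the law of $Y$ does not depend on $\omega$. Neighboring joint laws have squared Hellinger distance $O(h^{2\beta_h-2+k})$, so we take $h\asymp n^{-1/(2\beta_h+k-2)}$.

The functions $f_i=h\zeta_i(x,y_1,\dots,y_d)$ satisfy $P_\omega f_i=\omega_i\,ch^{\beta_h+k}\int\zeta^2$. The risk is therefore $\gtrsim h^{\beta_h}$.

**Family III: the coordinates.** Let $\mathrm{Rot}_t$ rotate the first two coordinates of $\mathbb R^m$ by the angle $t$. Partition $[0,1]^m$, put $a=ch^{\beta-1}$, and define
$$
F(w)=\mathrm{Rot}_{a\phi(w)}w-w,\qquad S_\omega=\mathrm{id}+h\sum_i\omega_iF_i,
$$
$$
E_\omega(y)=S_\omega(\bar y),\qquad D_\omega=(S_\omega^{-1},0). \tag{4}
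$$
In cylindrical coordinates about $w_i$, the map $S_\omega$ shifts the angle by an amount that does not depend on the angle. So it preserves each cell and Lebesgue measure, and its inverse is obtained by replacing $a$ with $-a$.

Every derivative of $F$ is $O(a)$. Hence $S_\omega^{\pm1}$ have bounded $\mathcal H^\beta$ norm, and $(D_\omega,E_\omega)\in\mathcal D\times\mathcal E$. The first coordinate $F^{(1)}$ of $F$ satisfies
$$
F^{(1)}(w)/a=-w_2\phi(w)+O(a)\quad\text{in }C^1. \tag{5}
$$

We now choose the latent law. Let $g(t)=\frac12+\frac14\cos\pi t$ on $[0,2]$, and $g=0$ elsewhere. This density has a smooth quantile function $\xi$, and $g(t)+g(t+1)=1$ on $[0,1]$. Let $T=(1-2h)X_1$ be uniform on $\{0,h,\dots,1-2h\}$, and let the other coordinates of $X$ be independent and uniform. Set
$$
Z_1=T+h\xi(\eta_1),\qquad Z_2=\eta_2 .
$$
For $Z_3,\dots,Z_m$, take distinct coordinates among $X_2,\dots,X_p,\eta_3,\dots,\eta_d$. There are enough of them because $m<p+d$. This defines a map $H\in\mathcal H$.

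The density of $Z$ is constant on $\{h\le z_1\le1-h\}$. We perturb only the cells in this set, so $P_Y$ does not depend on $\omega$. With respect to counting measure times Lebesgue measure, $(T,\bar Y)$ has density
$$
(1-h)^{-1}g\big((S_\omega(\bar y)_1-t)/h\big).
$$
The conditional law of the rest of $X$ given $(T,\bar Y)$ does not depend on $\omega$, since $S_\omega$ fixes coordinates $3,\dots,m$.

Let $t_i$ be the smallest first coordinate in cell $i$. Inside that cell, the density vanishes unless $t\in\{t_i-h,t_i\}$. For these two values it is at least $1/4$, and it changes by $O(a)$ when $\omega_i$ is flipped. The squared Hellinger distance is thus $O(a^2h^m)$, and we take $h\asymp n^{-1/(2\beta+m-2)}$.

At $t=t_i$ the change in density is $(1-h)^{-1}\Delta_i(\bar y)$, where
$$
\Delta(w)=g\big(\tfrac12+w_1+F^{(1)}(w)\big)-g\big(\tfrac12+w_1\big).
$$
By (5), for small $c$ the function $\Delta/a$ is bounded in $C^1$ and bounded away from zero in $L^2$. With $t=(1-2h)x_1$, take
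$$
f_i=h\,(1-|t-t_i|/h)_+\,\Delta_i(\bar y)/a .
$$
Flipping $\omega_i$ changes $P_\omega f_i$ by $\asymp ah^{m+1}\asymp h^{\beta+m}$. The risk is therefore $\gtrsim h^\beta$.

In Families II and III the law $P_Y$ is fixed, so revealing it does not affect the argument. ∎

### A.4 Proof of Theorem 3.4

#### A.4.1 Lower bound

When $d=m$, Families I and II satisfy Assumption 3.2. They give the fourth and the first term.

**The second term.** Let $X$ be uniform, and let $Z$ have conditional density
$$
\rho(x,z)=1+(x_1-\tfrac12)(z_1-\tfrac12).
$$
The conditional quantile transform in the first coordinate gives a smooth invertible $H$. Use the autoencoders (4). Then $(X,\bar Y)$ has density $\rho(x,S_\omega(\bar y))\ge3/4$, and $\bar Y$ is uniform for every $\omega$.

Flipping $\omega_i$ changes the density by $\pm(x_1-\frac12)hF_i^{(1)}(\bar y)$. The squared Hellinger distance is $O(h^{2\beta+m})$, so we take $h\asymp n^{-1/(2\beta+m)}$. Let $f_i=(x_1-\frac12)hF^{(1)}_i(\bar y)/a$. By (5), flipping $\omega_i$ changes $P_\omega f_i$ by $\asymp ah^{m+2}$. Lemma B.5 gives a risk $\gtrsim h^{\beta+1}$.

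**The third term.** Let $X$ be uniform and $H(x,\eta)=\eta$. Let $S_\omega$ add $ch^\beta\sum_i\omega_i\phi_i(z)$ to $z_1$, and define $D_\omega,E_\omega$ from $S_\omega$ as in (4). Then $\bar Y$ is independent of $X$ and has density $1+ch^{\beta-1}\sum_i\omega_i(\partial_1\phi)_i$.

Both squared Hellinger distances are $O(h^{2\beta-2+m})$, so we take $h\asymp M^{-1/(2\beta+m-2)}$. The functions $f_i=h(\partial_1\phi)_i(\bar y)$ satisfy $P_\omega f_i=\omega_i\,ch^{\beta+m}\int(\partial_1\phi)^2$. Lemma B.5 gives a risk $\gtrsim h^\beta$.

#### A.4.2 Upper bound

Put $k=p+m$ and $\epsilon=\epsilon_{n,N}\in[n^{-1/2},1)$. The definition of $\epsilon$ gives
$$
\epsilon^{-\frac{k-2}{2\beta_h}}n^{-1/2}\le\epsilon,\qquad \epsilon^{-\frac{m-2}{2\beta+2}}n^{-1/2}\le\epsilon,\qquad \epsilon^{-\frac{m-2}{2\beta}}M^{-1/2}\le\epsilon. \tag{6}
$$

Since $Z$ has full support, $E^*\circ D^*=\mathrm{id}$. Run Step 1 using only pairs with $E\circ D=\mathrm{id}$ and only maps $H$ that satisfy Assumption 3.2. The proofs of (2) and (3) are unchanged. We index the members of $\mathcal G$ by their triples $(D,E,H)$.

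By the inverse function theorem, the density $\rho_H(x,\cdot)$ of $H(x,\eta)$ is bounded above and away from zero, and it has bounded $\mathcal H^{\beta_h-1}$ norm. These bounds are uniform in $x$ and $H$.

The plan is to estimate $P_Y$ first, and then to show that critics of any one scale can distinguish only a small part of the list.

**Estimating the marginal.** Let $\bar\rho_H$ be the average of $\rho_H(X_i,\cdot)$ over the predictors in batch 1. For $G=(D,E,H)$, let $\mu_G$ be the image of $\bar\rho_H(z)\,dz$ under $D$.

The function $\bar\rho_{H^*}$ is an average of $\asymp n$ bounded independent terms whose mean is the density $\rho_Z$ of $Z$. Therefore
$$
\mathbb E\,W_1(\mu_{G_0},P_Y)\lesssim\epsilon+\mathbb E\|\bar\rho_{H^*}-\rho_Z\|_{L^1}+\mathbb E\|D_0-D^*\|_{L^1(P_Z)}\lesssim\epsilon .
$$
Condition on batch 1. Apply (11) to the list $\{\mu_G\}$ and the responses in batch 2, with no predictor and with dimension $m$. This selects a law $\widetilde\mu$. By (3), (6) and the inequality $k(\frac12-\frac1m)\le\frac{k-2}2$, we have $L^{1/2-1/m}M^{-1/2}\lesssim\epsilon$. Hence $\mathbb EW_1(\widetilde\mu,P_Y)\lesssim\epsilon$, and
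$$
\mathbb E\,W_1(\mu_{G_0},\widetilde\mu)\lesssim\epsilon. \tag{7}
$$

**Separating the scales.** Let $\ell_0$ be the largest power of two not exceeding $\epsilon^{1/\beta_h}$, and let $\ell_j=2^{-j}\ell_0$. Let $J\ge0$ be the first index with $\ell_J\le\epsilon^{1/(\beta+1)}$. Then $J\lesssim\log n$ and $\log(1/\ell_J)\lesssim\log n$.

Let $I_jf(x,y)=\sum_vf(x,v)\lambda_{j,v}(y)$ be multilinear interpolation in $y$ on the grid of mesh $\ell_j$, with nodes $v$ and tent functions $\lambda_{j,v}$. Define the following classes of 1-Lipschitz functions.

- For $0\le j\le J$, the class $\mathcal F_j$ consists of those with $f=I_jf$ and $|f|\le B_j$. Here $B_0=1$, and $B_j=\ell_j$ for $j\ge1$.
- The class $\mathcal F_{J+1}$ consists of those with $|f|\le B_{J+1}:=\ell_J$.

Write $\|\mu\|_j=\sup_{f\in\mathcal F_j}\mu f$. A 1-Lipschitz function vanishing at the origin decomposes as
$$
f=I_0f+\sum_{j=1}^J(I_j-I_{j-1})f+(f-I_Jf),
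$$
and each term lies in a constant multiple of the corresponding class. Thus
$$
W_1(\mu,\nu)\lesssim\sum_{j=0}^{J+1}\|\mu-\nu\|_j . \tag{8}
$$

**Representatives for $j\le J$.** For $G=(D,E,H)$, record $H$. For each dyadic cube $A\subset[0,1]^m$ of side $\ell_j$, also record:

- the dyadic cube of side $\ell_j$ that contains the image under $D$ of the center of $A$;
- the numbers $|A|^{-1}\int_A\lambda_{j,v}(D(z))z^\nu\,dz$, for all nodes $v$ and all multi-indices with $|\nu|<\beta_h-1$, rounded down to multiples of $\epsilon$.

Since $D$ is Lipschitz, the first item determines $O(1)$ nodes outside which all these integrals vanish. The logarithm of the number of records is therefore $O(\ell_0^{-k}+\ell_j^{-m}\log n)$. Let $\pi_j$ send all members of $\mathcal G$ with the same record to one of them.

Suppose $G$ and $G'$ have the same record. Fix $f\in\mathcal F_j$ and $x$, and put $u(z)=f(x,D(z))-f(x,D'(z))$. On each $A$ we have $|u|\lesssim\ell_j$, and $|\int_Au\,z^\nu dz|\lesssim\epsilon|A|$ for $|\nu|<\beta_h-1$.

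On $A$, the function $\rho_H(x,\cdot)$ is within $O(\ell_j^{\beta_h-1})$ of a Taylor polynomial of degree less than $\beta_h-1$ with bounded coefficients. Consequently
$$
\Big|\int u(z)\rho_H(x,z)\,dz\Big|\lesssim\epsilon+\ell_j^{\beta_h}\lesssim\epsilon .
$$
So for every predictor law $Q$,
$$
\|Q_G-Q_{\pi_jG}\|_j\lesssim\epsilon,\qquad 0\le j\le J. \tag{9}
$$

**Representatives for $j=J+1$.** Put $\ell=\ell_J$. Record $H$, together with the following.

- If $\beta_e>\beta_d$, record the $O(\ell^{-m})$ dyadic cubes of side $\ell$ that meet the range of $D$. On each of them, record the Taylor coefficients of $E$ at the center, to accuracy $\ell^\beta$.
- Otherwise, record a nearest point to $D$ in a fixed minimal $\ell^\beta$-net of $\mathcal D$.

The logarithm of the number of records is $O(\ell_0^{-k}+\ell^{-m}\log n)$.

Suppose $G$ and $G'$ have the same record. Then $\|E(y)-E'(y)\|\lesssim\ell^\beta$ on the range of $D$. In the first case this is Taylor's theorem. In the second it follows from
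$$
E(D(z))-E'(D(z))=E'(D'(z))-E'(D(z)).
$$

Put $r=\rho_H/\bar\rho_H$. This ratio is bounded and uniformly $\alpha$-Hölder in $z$, where $\alpha=1\wedge(\beta_h-1)$. Because $E\circ D=\mathrm{id}$, the law of $G(x,\eta)$ is $r(x,E(y))\,\mu_G(dy)$. For $f\in\mathcal F_{J+1}$ and fixed $x$, the difference between the means of $f$ under $G$ and $G'$ is therefore
$$
\int f(x,y)\big[r(x,E(y))-r(x,E'(y))\big]\mu_G(dy)+\int\varphi\,d(\mu_G-\mu_{G'}),
$$
where $\varphi(y)=f(x,y)\,r(x,E'(y))$.

The first integral is $O(\ell^{1+\alpha\beta})$. If $\alpha=1$, then $\ell^{1+\alpha\beta}=\ell^{\beta+1}\le\epsilon$. Otherwise $\ell^{1+\alpha\beta}\le\ell^{\beta_h}\le\epsilon$.

For the second integral, let $t=\|y-y'\|$. Then
$$
|\varphi(y)-\varphi(y')|\lesssim t+\ell t^\alpha\lesssim t+\epsilon .
$$
The last step is immediate if $\alpha=1$. If $\alpha<1$, it follows from $\ell t^\alpha\le\ell^{\beta_h}+t^{\beta_h}$ and $t\le\sqrt q$. Integrating against an optimal coupling bounds the second integral by $O(\epsilon+W_1(\mu_G,\mu_{G'}))$.

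Among the members with a given record, choose one that minimizes $W_1(\mu_G,\widetilde\mu)$, and let $\pi_{J+1}$ send all of them to it. Then $W_1(\mu_G,\mu_{\pi_{J+1}G})\le2W_1(\mu_G,\widetilde\mu)$. So for every $Q$,
$$
\|Q_G-Q_{\pi_{J+1}G}\|_{J+1}\lesssim\epsilon+W_1(\mu_G,\widetilde\mu). \tag{10}
$$

**Combining the bounds.** Condition on batches 1 and 2. Apply Lemma B.4 to batch 3, with the classes $\mathcal F_j$, the maps $\pi_j$, and
$$
L_j\asymp(\ell_0^{-k}+\ell_{j\wedge J}^{-m})\log n .
$$
By (2), (7), (9) and (10), we have $\mathbb E[\mathrm{err}(G_0)+\mathrm{pen}(G_0)]\lesssim\epsilon$.

In the stochastic term of the lemma, use $L_0^{-1/k}$ for $j=0$ and $B_j$ for $j\ge1$. Since $m\ge3$, the sums over $j$ are geometric. The term is thus at most a multiple of
$$
\big(\ell_0^{1-k/2}+\ell_J^{1-m/2}\big)\sqrt{\log n/n}.
$$
If $J=0$, the first summand dominates. If $J\ge1$, then $\ell_J\asymp\epsilon^{1/(\beta+1)}$. In both cases (6) bounds the display by $O(\epsilon\sqrt{\log n})$. Finally, (8) gives
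$$
\mathbb E\,W_1(P_{\widehat G},P)\lesssim(J+2)\,\epsilon\sqrt{\log n}\lesssim\epsilon\log^{3/2}n. \qquad∎
$$

## B Supporting Results

The first lemma is a version of the entropy bound of Kolmogorov and Tikhomirov (1961).

**Lemma B.1.** Let $S$ be a subset of a unit cube with dimension at most $s>0$. Every subset of a Hölder ball of order $b$ that is $\epsilon$-separated in the sup norm on $S$ has log-cardinality $O(\epsilon^{-s/b})$.

**Proof.** Fix $\delta\in(0,1)$ and choose $J$ with $2^{-Jb}\asymp\delta$. Consider a dyadic cube of level $j\le J$ that meets $S$. Take the Taylor polynomial at its center, minus that of its parent (minus zero if $j=0$). This difference is $O(2^{-jb})$ on the cube. After the cube is rescaled to unit size, its coefficients are therefore $O(2^{-jb})$.

Round the coefficients to multiples of $\delta2^{j-J}$. The logarithm of the number of possible outcomes is
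$$
\lesssim\sum_{j\le J}2^{js}(1+J-j)\lesssim2^{Js}.
$$
By telescoping, two functions with the same outcome differ by $O(\delta)$ on $S$. Take $\delta$ to be a small multiple of $\epsilon$. ∎

Rates for noiseless regression go back to Kohler and Krzyżak (2013) and Bauer et al. (2017). We need a version that is uniform over all approximate interpolants and holds for every design. Its proof uses bases of maximal volume, as in Awerbuch and Kleinberg (2004).

**Lemma B.2.** Let $Z_0,\dots,Z_n$ be i.i.d. in $[0,1]^m$, let $\epsilon\ge0$, and put
$$
\Lambda(z)=\sup\Big\{|g(z)|:\ \|g\|_{\mathcal H^b}\le1,\ \max_{1\le i\le n}|g(Z_i)|\le\epsilon\Big\}.
$$
Then $\mathbb E\Lambda(Z_0)\lesssim\epsilon+n^{-b/m}+n^{-1}\log(n+1)$.

**Proof.** Let $V(z)\in\mathbb R^R$ list the monomials of degree less than $b$. Fix $j\ge0$. In each dyadic cube of side $2^{-j}$, consider the vectors $V(Z_i)$, $0\le i\le n$, of the points in that cube. Select among them a basis of their span with maximal volume. At most $R2^{jm}$ indices are selected in total.

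By Cramer's rule, each remaining vector is a combination of the selected vectors of its cube, with coefficients in $[-1,1]$. Apply this identity to a Taylor polynomial of $g$ on the cube. For each unselected index $i$ and each $g$ in the unit ball, we get
$$
|g(Z_i)|\le R\max_{l\ne i}|g(Z_l)|+c2^{-jb},
$$
where $c\ge1$ is a constant.

Put $t_j=R\epsilon+c2^{-jb}$. Exchangeability gives $\Pr(\Lambda(Z_0)>t_j)\le R2^{jm}/(n+1)$. Since $\Lambda\le t_0$,
$$
\mathbb E\Lambda(Z_0)\le t_J+\sum_{j=1}^J(t_{j-1}-t_j)\frac{R2^{jm}}{n+1}.
$$
Choose $2^{Jm}\asymp n$. ∎

The next lemma stops the dyadic argument of Dudley (1969) at the scale where a union bound becomes cheaper.

**Lemma B.3.** Let $k>2$, $0<\theta\le1$ and $L\ge1$. Let $U_1,\dots,U_n$ be independent, with values in a subset of a unit cube of dimension at most $\theta k$. Let $\mathcal C$ consist of at most $e^{2L}$ functions on the cube, each bounded by $B$ and $\theta$-Hölder with constant $O(1)$. Then
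$$
\mathbb E\max_{f\in\mathcal C}\Big|\frac1n\sum_i\big(f(U_i)-\mathbb Ef(U_i)\big)\Big|\lesssim(B\wedge L^{-1/k})\sqrt{L/n}.
$$

**Proof.** Hoeffding's maximal inequality gives the bound $B\sqrt{L/n}$.

For the other bound, let $f_j$ equal, on each dyadic cube of level $j$, the value of $f$ at the center. Then $f_0$ is constant. The difference $f_j-f_{j-1}$ is $O(2^{-j\theta})$ and is constant on cubes of level $j$. By Cauchy–Schwarz, the expected absolute errors of the empirical masses of these cubes sum to $O(2^{j\theta k/2}n^{-1/2})$.

Apply Hoeffding's maximal inequality to $f-f_J=O(2^{-J\theta})$. The total is then at most a multiple of
$$
\sum_{j=1}^J2^{j\theta(k/2-1)}n^{-1/2}+2^{-J\theta}\sqrt{L/n}.
$$
Choose $2^{J\theta k}\asymp L$. ∎

**Lemma B.4 (Selection).** Let $P$ be a law on $[0,1]^{p+q}$, with $p\ge0$, whose support has dimension at most $k>2$. Let $\mathcal G$ be a fixed finite list of generators that are $\theta$-Hölder in $x$ with constant $O(1)$, where $0<\theta\le1$ and $p\le\theta k$. For $p=0$, this is any finite list of laws on $[0,1]^q$.

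For finitely many indices $j$, let $\mathcal F_j$ be a compact symmetric class of 1-Lipschitz functions bounded by $B_j$. Let $\pi_j:\mathcal G\to\mathcal G$ satisfy $1+\log|\pi_j\mathcal G|\le L_j$. Put
$$
\|\mu\|_j=\sup_{f\in\mathcal F_j}\mu f,\qquad \mathrm{pen}(G)=\max_j\sup_Q\|Q_G-Q_{\pi_jG}\|_j ,
$$
where $Q$ ranges over all predictor laws. From $n$ i.i.d. observations, and without knowing $P_X$, one can select $\widehat G\in\mathcal G$ with
$$
\mathbb E\max_j\|P_{\widehat G}-P\|_j\lesssim\min_{G\in\mathcal G}\{\mathrm{err}(G)+\mathrm{pen}(G)\}+\sum_j(B_j\wedge L_j^{-1/k})\sqrt{L_j/n}.
$$
In particular, with $L=1+\log|\mathcal G|$, the rule in Step 2 of Framework 1 satisfies
$$
\mathbb E\,W_1(P_{\widehat G},P)\lesssim\min_{G\in\mathcal G}\mathrm{err}(G)+L^{1/2-1/k}n^{-1/2}. \tag{11}
$$

**Proof.** Let $Q$ and $\widehat P$ be the empirical laws of $X$ and $(X,Y)$. For each $j$ and each $G,G'\in\pi_j\mathcal G$, choose $f\in\mathcal F_j$ attaining $\|Q_G-Q_{G'}\|_j$. Let $\mathcal C$ be the set of all these functions, and let $\widehat G$ minimize
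$$
\Phi(G)=\max_{f\in\mathcal C}|(Q_G-\widehat P)f|+\mathrm{pen}(G).
$$
Fix any $G_0\in\mathcal G$, and let $\Sigma$ denote the sum over $j$ in the statement.

*Bounding $\Phi(G_0)$.* Put $Q_*(dx,dy)=Q(dx)P_{Y|X=x}(dy)$. Given the predictors, $\mathcal C$ is fixed, and the observations are independent with average law $Q_*$. Lemma B.3, applied with Hölder exponent 1 to the critics from each $\mathcal F_j$, gives
$$
\mathbb E\max_{f\in\mathcal C}|(\widehat P-Q_*)f|\lesssim\Sigma .
$$
Also $\mathbb EW_1(Q_{G_0},Q_*)\le\mathrm{err}(G_0)$. Therefore
$$
\mathbb E\,\Phi(G_0)\lesssim\mathrm{err}(G_0)+\mathrm{pen}(G_0)+\Sigma .
$$

*Comparison under $Q$.* Let $f$ be the critic chosen for the pair $(\pi_j\widehat G,\pi_jG_0)$. Then
$$
\|Q_{\pi_j\widehat G}-Q_{\pi_jG_0}\|_j=(Q_{\pi_j\widehat G}-\widehat P)f+(\widehat P-Q_{\pi_jG_0})f\le\Phi(\widehat G)+\Phi(G_0)\le2\Phi(G_0).
$$

*Passing from $Q$ to $P_X$.* For $G\in\pi_j\mathcal G$, choose a nonrandom $f\in\mathcal F_j$ attaining $\|P_G-P_{\pi_jG_0}\|_j$, and put
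$$
\psi_{j,G}(x)=\mathbb E_\eta\big[f(x,G(x,\eta))-f(x,\pi_jG_0(x,\eta))\big].
$$
These functions are bounded by $2B_j$ and uniformly $\theta$-Hölder on $[0,1]^p$. By Lemma B.3, the variable $\Gamma=\max_{j,G}|(P_X-Q)\psi_{j,G}|$ has mean $O(\Sigma)$. For every $j$ and every $G\in\pi_j\mathcal G$,
$$
\|P_G-P_{\pi_jG_0}\|_j=P_X\psi_{j,G}\le\|Q_G-Q_{\pi_jG_0}\|_j+\Gamma .
$$

*Conclusion.* Take $G=\pi_j\widehat G$. Since $\mathrm{pen}(\widehat G)\le\Phi(\widehat G)\le\Phi(G_0)$, for every $j$ we obtain
$$
\|P_{\widehat G}-P\|_j\le\mathrm{pen}(\widehat G)+2\Phi(G_0)+\Gamma+\mathrm{pen}(G_0)+\mathrm{err}(G_0)\le4\Phi(G_0)+\Gamma+\mathrm{err}(G_0).
$$
Taking expectations proves the first claim. For (11), use a single class, the 1-Lipschitz functions vanishing at the origin, with $\pi=\mathrm{id}$. ∎

The last lemma is a form of Assouad's lemma. Write $\mathrm{Hel}^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

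**Lemma B.5.** Let $P_\omega$, $\omega\in\{0,1\}^K$, be laws with a common predictor marginal and with response marginals $P_{\omega,Y}$. Assume:

(i) $n\,\mathrm{Hel}^2(P_\omega,P_{\omega'})+N\,\mathrm{Hel}^2(P_{\omega,Y},P_{\omega',Y})\le1/4$ whenever $\omega$ and $\omega'$ differ in one coordinate.

(ii) There are $O(1)$-Lipschitz functions $f_1,\dots,f_K$ with disjoint supports such that $P_\omega f_i$ depends only on $\omega_i$, and its two values differ by at least $\tau$.

Then every estimator has risk $\gtrsim K\tau$ at some $P_\omega$.

**Proof.** The predictor marginal is common, so $\widetilde P=P_{\widehat G}$ is a statistic. Every signed sum of the $f_i$ is $O(1)$-Lipschitz. Hence
$$
W_1(\widetilde P,P_\omega)\gtrsim\sum_i|\widetilde Pf_i-P_\omega f_i| .
$$
Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. By (i), the laws of the full data under neighboring $\omega$ are thus within $1/2$ in total variation. The expectation of the $i$th summand, averaged over $\omega_i$, is then at least $\tau/4$. Average over $\omega$ and sum over $i$. ∎
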